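\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\NN{\mathbb{N}}
\def\1{\mathbf{1}}
\def\dd{\,{\rm d}}
\def\vt{\vartheta}
\def\mle{\hat\vartheta_T}

\begin{document}

\title{On the Asymptotically Distribution Free Test of Kleptsyna and Kutoyants
for Ergodic Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleptsyna and Kutoyants proposed a Cram\'er--von Mises type test of a
parametric hypothesis on the trend of an ergodic diffusion. We give a short
proof that the test is asymptotically distribution free. By the likelihood
equation, the underlying statistic is a single stochastic integral. Its
integrand is orthogonal to the score, and at the true parameter the integral
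has exactly the covariance of a Wiener process. This replaces the study of the
limit Gaussian process and the Fredholm equation. The original proof also uses
a growth bound which does not follow from its assumptions. We show that this
bound is unnecessary, provided that a boundary term is kept in the statistic,
and that without this term the theorem can fail.
\end{abstract}

\section{Introduction}

A goodness of fit test is most convenient when one threshold serves for all
models, that is, when the test is {\it asymptotically distribution free} (ADF).
For i.i.d.\ observations and a simple hypothesis the Cram\'er--von Mises test
is of this kind. The property is lost when a parameter is estimated
\cite{Dar}, and Khmaladze \cite{Kh81} restored it by a linear transformation
which turns the limit process into a Wiener process.

Consider now observations $X^T=(X_s,\,0\le s\le T)$ and the hypothesis
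${\cal H}_0$ that they come from a stationary solution of
\begin{equation}\label{sde}
{\rm d}X_s=S_\vt(X_s)\dd s+\sigma(X_s)\dd W_s,\qquad \vt\in\Theta\subset\RR^d,
\end{equation}
where only $\vt$ is unknown. For a simple hypothesis, ADF tests can be based on
the process
$$
\xi_T(\vt,x)=\frac1{\sqrt T}\int_0^T\frac{\1_{\{X_s<x\}}}{\sigma(X_s)}
\left[{\rm d}X_s-S_\vt(X_s)\dd s\right]
$$
or its variants, see \cite{NN,Kut13,TN}. Kleptsyna and Kutoyants \cite{KK}
treated the parametric hypothesis by inserting the maximum likelihood estimator
(MLE) $\mle$ and applying Khmaladze's transformation. Their main result,
\cite[Theorem 3]{KK}, says that the resulting test is ADF. Its proof has three
stages. The joint limit of $\xi_T$ and the MLE is found, the limit process is
transformed into a Wiener process by solving a Fredholm equation, and the
empirical version of the transformation is expanded in the parameter. Related
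constructions for small noise diffusions are in \cite{Kut15,BA}. A different
test, for $d=1$, is studied in \cite{Kut14}.

Our aim is a direct proof. We let the transformation act on the integrand
$\1_{\{y<x\}}$, as Khmaladze and Koul \cite{KhK04} do in regression models, and
we use the likelihood equation before passing to the limit. All three stages
then reduce to Lemma~\ref{L1} and Theorem~\ref{T1} below.

The proof in \cite{KK} takes for granted that the kernel of the transformation
has a polynomial majorant, which is not always true. The rest of
Section~3 closes this gap, so that Theorem~\ref{T2} holds with no growth
condition on the kernel. The printed formula for the statistic needs two
corrections. We state them after its definition and show at the end of
Section~3 that both are necessary.

\section{Assumptions and Preliminaries}

A dot denotes differentiation in $\vt$, a prime differentiation in the space
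variable, and $*$ transposition. The class ${\cal P}$ consists of the functions
bounded by $C(1+|y|^p)$, with constants independent of $\vt$. The letter $P$
stands for such a majorant. Both $P$ and $C$ may change from line to line. The
conditions are those of \cite{KK}.

\medskip
${\cal ES}.$ {\it The function $S_\vt$ is locally bounded, $\sigma^2$ is
positive and continuous, and $yS_\vt(y)+\sigma(y)^2\le C(1+y^2)$.}

\medskip
${\cal A}_0.$ {\it We have $S_\vt,\sigma^{\pm1}\in{\cal P}$ and
$\limsup_{|y|\to\infty}\sup_\vt\,{\rm sgn}(y)S_\vt(y)/\sigma(y)^2<0$.}

\medskip\noindent
In \cite{KK} the last inequality is written for each $\vt$ but used uniformly
in $\vt$. We make the uniformity explicit, as in \cite[Section 2.2]{Kut14}.
The process \eqref{sde} is then ergodic, with invariant distribution function
$F_\vt$ and density
$$
f_\vt(y)=\frac1{G(\vt)\sigma(y)^2}
\exp\Big\{2\int_0^y\frac{S_\vt(z)}{\sigma(z)^2}\dd z\Big\}.
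$$
Put
$$
g_\vt=\frac{\dot S_\vt}{\sigma},\qquad
\NN_\vt(y)=\int_y^\infty g_\vt g_\vt^*\dd F_\vt,\qquad
{\rm I}(\vt)=\NN_\vt(-\infty).
$$

${\cal R}_1.$ {\it The set $\Theta$ is open and bounded, $S_\vt$ has continuous
derivatives $\dot S_\vt,\ddot S_\vt\in{\cal P}$, and ${\rm I}(\vt)$ is
uniformly nondegenerate. For each $\nu>0$, uniformly in $\vt_0$ from compact
subsets of $\Theta$,}
$$
\inf_{|\vt-\vt_0|>\nu}\int (S_\vt-S_{\vt_0})^2\sigma^{-2}\dd F_{\vt_0}>0 .
$$

${\cal R}_2.$ {\it There are continuous derivatives
$\dot S_\vt',\sigma'\in{\cal P}$. For each $y$ the matrix
${\rm I}(\vt)^{-1}\NN_\vt(y)$ is nondegenerate, uniformly in $\vt$.}

\medskip
Fix the true value $\vt_0$ and a closed cube $\KK\subset\Theta$ centred at it.
Below $\vt\in\KK$. The symbols $\Pb$, $\Ex$, the $L^p$ norms $\|\cdot\|_p$ and
the subscript in $S_0,F_0,\dots$ refer to $\vt_0$. The formula for the density
gives, for some $\gamma>0$,
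\begin{equation}\label{f}
|\dot f_\vt(y)|\le P(y)f_\vt(y),\qquad
f_\vt(y)+|\dot f_\vt(y)|\le Ce^{-\gamma|y|}.
\end{equation}

As in \cite{KK}, we quote from \cite[Theorem 2.8]{Kut04} that under these
conditions $\sqrt T(\mle-\vt_0)$ is asymptotically normal. We need only its
tightness: if $\Gamma_T$ is the cube with centre $\vt_0$ and side $K/\sqrt T$,
then
\begin{equation}\label{tight}
\lim_{K\to\infty}\limsup_{T\to\infty}\Pb(\mle\notin\Gamma_T)=0 .
\end{equation}

Following \cite{KK}, we remove stochastic integrals before substituting an
estimator. Let $\Lambda_t(y)$ be the local time of $X$. For $\varphi$ of
locally bounded variation the It\^o--Tanaka formula gives
\begin{align}
J_t(\vt,\varphi)&:=\int_0^t\frac{\varphi(X_s)}{\sigma(X_s)}
\left[{\rm d}X_s-S_\vt(X_s)\dd s\right]\nonumber\\
&\phantom{:}=\int_{X_0}^{X_t}\frac\varphi\sigma\dd y
-\frac12\int_\RR\Lambda_t\dd\Big(\frac\varphi\sigma\Big)
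-\int_0^t\frac{\varphi S_\vt}{\sigma}(X_s)\dd s,\label{J}
\end{align}
and we always use the version \eqref{J}. Suppose that $\varphi_\vt(y)$ is
continuous in $\vt$ and locally Lipschitz in $y$, uniformly in $\vt$. Then
$(\varphi_\vt/\sigma)'$ is locally bounded and weakly continuous in $\vt$, so
$J_t(\vt_1,\varphi_\vt)$ is continuous in $(t,\vt_1,\vt)$. In particular the
score $D_t(\vt)=J_t(\vt,g_\vt)$ is continuous. By the stochastic Fubini theorem
it is the gradient of the log-likelihood, and hence
\begin{equation}\label{score}
D_T(\mle)=0\qquad\mbox{when }\mle\in\KK .
\end{equation}

Finally, let $|\varphi_{\vt_1}-\varphi_{\vt_2}|\le|\vt_1-\vt_2|P$. The
Burkholder--Davis--Gundy inequality and Kolmogorov's criterion
\cite[Theorems IV.4.1 and I.2.1]{RY} give, for a cube $\Gamma$ of side $\rho$,
a stopping time $\tau$ and $p=4d$,
\begin{equation}\label{kol}
\Big\|\sup_{t\le\tau,\ \vt_1,\vt_2\in\Gamma}\Big|\int_0^t
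(\varphi_{\vt_1}-\varphi_{\vt_2})(X_s)\dd W_s\Big|\,\Big\|_p
\le C_d\,\rho\,\Big\|\int_0^\tau P(X_s)^2\dd s\Big\|_{p/2}^{1/2}.
\end{equation}

\section{Main Result}

Introduce the functions
$$
A_\vt(x)=\int_{-\infty}^x\NN_\vt(v)^{-1}g_\vt(v)\dd F_\vt(v),\qquad
R(\vt,x,y)=\frac{\dot S_\vt(y)^*\left[A_\vt(x)-A_\vt(x\wedge y)\right]}{\sigma(y)^2}.
$$
The transformed process is
$V_T(\vt,x)=\xi_T(\vt,x)+T^{-1/2}J_T(\vt,\sigma R(\vt,x,\cdot))$, that is,
\begin{align}
V_T(\vt,x)=\xi_T(\vt,x)&-\frac1{2\sqrt T}\int_0^T
\left[R'_y(\vt,x,X_s)\sigma(X_s)^2+2R(\vt,x,X_s)S_\vt(X_s)\right]{\rm d}s\nonumber\\
&+\frac1{\sqrt T}\int_{X_0}^{X_T}R(\vt,x,y)\dd y ,\label{V}
\end{align}
and the test statistic is
$$
\delta_T=\int_{-\infty}^\infty V_T(\mle,x)^2\dd F_{\mle}(x).
$$
For a trend linear in $\vt$ this is exactly the statistic of the Example in
\cite{KK}. The general formula printed there differs in two places. It has
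$\NN_\vt(x)^{-1}$ instead of $\NN_\vt(v)^{-1}$, which is a misprint. It also
omits the last term of \eqref{V}, although this boundary term appears in the
proof. We write $\tilde\delta_T$ for the statistic without the boundary term
and treat both versions.

The matrix $\NN_\vt(v)$ is positive definite, continuous in $\vt$ and
decreasing in $v$. Its inverse is therefore bounded on $\KK\times(-\infty,x]$,
and by \eqref{f} the nondecreasing function
$$
B(x)=1+\sup_{\vt\in\KK,\ y\le x}\big(|A_\vt(y)|+|\dot A_\vt(y)|\big)
$$
is finite. Now put
$$
\ell_{\vt,x}(y)=\1_{\{y<x\}}-g_\vt(y)^*A_\vt(x\wedge y),\qquad
M_T(\vt,x)=\frac1{\sqrt T}J_T(\vt,\ell_{\vt,x}).
$$
Since $\1_{\{y<x\}}+\sigma R=\ell_{\vt,x}+g_\vt^*A_\vt(x)$, we have
$V_T=M_T+T^{-1/2}A_\vt(x)^*D_T(\vt)$. The likelihood equation \eqref{score}
thus gives the identity
\begin{equation}\label{id}
V_T(\mle,x)=M_T(\mle,x)\qquad\mbox{when }\mle\in\KK .
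\end{equation}

The next lemma is the isometry property of Khmaladze's transformation, see
\cite[Section 4]{KhK04}. We include its proof, dropping $\vt$ from the
notation.

\begin{lemma}\label{L1}
For all $x,z\in\RR$,
$$
\int\ell_x\,g\dd F=0,\qquad \int\ell_x\,\ell_z\dd F=F(x\wedge z).
$$
\end{lemma}
{\bf Proof.} Let $k_v(y)=\1_{\{y>v\}}\,g(y)^*\NN(v)^{-1}g(v)$, so that
$$
\ell_x(y)=\1_{\{y<x\}}-\int_{-\infty}^xk_v(y)\dd F(v).
$$
By the definition of $\NN$,
$$
\int k_v\,g\dd F=g(v),\qquad \int k_u\,k_v\dd F=k_u(v)+k_v(u)\quad(u\ne v).
$$
Integrating the first equality over $v<x$ with respect to $F$ proves the first
claim. Integrating the second over $u<x$, $v<z$ shows that in the expansion of
$\int\ell_x\ell_z\dd F$ the term quadratic in $k$ cancels the two linear terms.
Only $F(x\wedge z)$ remains. \hfill$\Box$

\medskip
Below $w$ is a standard Wiener process.

\begin{theorem}\label{T1}
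Assume ${\cal ES}$, ${\cal A}_0$, ${\cal R}_1$, ${\cal R}_2$. For every
$L\in\RR$ we have $V_T(\mle,L)\Longrightarrow w_{F_0(L)}$ and
\begin{equation}\label{half}
\int_{-\infty}^LV_T(\mle,x)^2\dd F_{\mle}(x)\Longrightarrow
\int_0^{F_0(L)}w_t^2\dd t .
\end{equation}
If $A_\vt,\dot A_\vt\in{\cal P}$, then \eqref{half} also holds for $L=\infty$.
\end{theorem}
{\bf Proof.} {\it Step 1. The true parameter.} Put
$$
m_T(x)=M_T(\vt_0,x)=\frac1{\sqrt T}\int_0^T\ell_{0,x}(X_s)\dd W_s .
$$
By Lemma~\ref{L1}, the ergodic theorem and the central limit theorem for
stochastic integrals, the finite-dimensional distributions of $m_T$ converge to
those of $w_{F_0(\cdot)}$. Moreover, $\Ex\,m_T(x)m_T(z)=F_0(x\wedge z)$ for
every $T$. So in the variable $t=F_0(x)$, both $m_T$ and $w$ differ from their
step approximations of mesh $h$ by at most $h$ in expected squared $L^2[0,1]$
norm. Hence, for all $L\le\infty$,
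$$
\int_{-\infty}^Lm_T^2\dd F_0\Longrightarrow\int_0^{F_0(L)}w_t^2\dd t .
$$
Here $F_0$ may be replaced by $F_{\mle}$ on the left, by \eqref{f},
\eqref{tight} and $\Ex\,m_T(x)^2\le1$.

{\it Step 2. Substitution of the MLE.} We have
$|\ell_{\vt,x}|+|\dot\ell_{\vt,x}|\le B(x)P$. For $\vt\in\Gamma_T$ Taylor's
formula gives
\begin{align*}
M_T(\vt,x)-m_T(x)&=\frac1{\sqrt T}\int_0^T(\ell_{\vt,x}-\ell_{0,x})(X_s)\dd W_s\\
&\quad-\sqrt T(\vt-\vt_0)^*\,\frac1T\int_0^T(\ell_{0,x}\,g_0)(X_s)\dd s+r_T,
\end{align*}
where $|r_T|\le K^2B(x)T^{-3/2}\int_0^TP(X_s)\dd s$. By \eqref{kol}, the
supremum of the first term over $\Gamma_T$ has $L^2$ norm at most
$CKB(x)/\sqrt T$. The time average in the second term tends in $L^2$ to
$\int\ell_{0,x}g_0\dd F_0$, which is zero by Lemma~\ref{L1}. Thus, for fixed
$K$,
$$
\Ex\sup_{\vt\in\Gamma_T}|M_T(\vt,x)-m_T(x)|^2
$$
tends to zero and is bounded by $CB(x)^2$. By dominated convergence its
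integral against $e^{-\gamma|x|}\dd x$ over $(-\infty,L)$ tends to zero. This
includes $L=\infty$ if $B\in{\cal P}$. The theorem now follows from \eqref{f},
\eqref{tight}, \eqref{id} and Step~1. \hfill$\Box$

\medskip
Under the polynomial bounds used in \cite{KK}, this completes the proof that
the test based on $\delta_T$ is ADF. In general $\NN_\vt(x)^{-1}$ can grow
arbitrarily fast, and the contribution of $x>L$ needs another argument. For
nonrandom $\vt$ it is small by Lemma~\ref{L1}. It depends only on the part of
the path above $L$. The next lemma will show that the rest of the path is
random enough to keep the MLE from selecting an exceptional $\vt$.

\begin{lemma}\label{L2}
There exist $a<c$ with the following property. Let $X$, with parameter $\vt_0$,
start at $a$, and let $\tau$ be its hitting time of $c$. For all $\vt$ near
$\vt_0$ and $m\ge d+2$, the sum of $m$ independent copies of
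$Y=(\tau,D_\tau(\vt))$ has a density on $\RR^{d+1}$ bounded by $Cm^{-(d+1)/2}$.
\end{lemma}
{\bf Proof.} By \eqref{J}, $Y$ equals a constant plus
$\int_0^\tau q_\vt(X_s)\dd s$, where
$$
q_\vt=\Big(1,\,-\frac{(\dot S_\vt f_\vt)'}{2f_\vt}\Big).
$$
The components of $q_0$ are linearly independent. Indeed, if $\lambda^*q_0=0$
a.e.\ for $\lambda=(\lambda_0,\lambda_1)$, then
$\lambda_1^*\dot S_0f_0=2\lambda_0F_0$. Letting $y\to\infty$ gives
$\lambda_0=0$, and then $\lambda_1=0$ because ${\rm I}(\vt_0)>0$. We can
therefore choose compactly supported $C^1$ functions $h_0,\dots,h_d$,
normalized by $\int(\sigma h_k')^2\dd F_0=1$, for which the vectors
$$
e_k(\vt)=\int q_\vt\,h_k^2\dd F_0
$$
form a basis at $\vt=\vt_0$. They are continuous in $\vt$, so
$\max_k|\lambda^*e_k(\vt)|\ge\kappa|\lambda|$ for some $\kappa>0$ and all $\vt$
near $\vt_0$. Let $(a,c)$ contain the supports of the $h_k$.

Put $r(y)=\int_y^c(\sigma^2f_0)^{-1}\dd z$. Then $r(X)$ is a time-changed
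Wiener process run from $r(a)$ until it hits zero. If $Z_u$ is its total local
time at level $u$, the occupation formula gives
$$
\int_0^\tau q_\vt(X_s)\dd s=\int_{-\infty}^cq_\vt(y)Z_{r(y)}\dd F_0(y).
$$
By the Ray--Knight theorem \cite[Section VI.52]{RW}, $Z$ is a Markov process
which on $[0,r(a)]$ can be realized as $|\beta|^2$, where $\beta$ is a planar
Wiener process started at the origin.

Given $\lambda$, choose $k$ such that $b=\lambda^*e_k(\vt)$ satisfies
$|b|\ge\kappa|\lambda|$. In the variable $r$ the function $h_k$ has
Cameron--Martin norm one. Hence $\beta_{r(y)}=h_k(y)\eta+\tilde\beta(y)$ on
$[a,c]$, where $\eta$ is standard normal in $\RR^2$ and independent of
$\tilde\beta$. Since $h_k(a)=0$, the Markov property lets us take $\eta$
independent of the pair formed by $\tilde\beta$ and $(Z_u,\,u\ge r(a))$.
Conditionally on this pair, $\lambda^*Y$ is $b|\eta|^2$ plus an affine function
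of $\eta$. Computing the Gaussian integral, we get
$$
|\Ex\,e^{i\lambda^*Y}|\le(1+4b^2)^{-1/2}\le(1+4\kappa^2|\lambda|^2)^{-1/2}.
$$
The $m$-th power of the right side has integral at most $Cm^{-(d+1)/2}$ over
$\RR^{d+1}$. Fourier inversion ends the proof. \hfill$\Box$

\medskip
We can now prove \cite[Theorem 3]{KK}, with the statistic corrected as above.

\begin{theorem}\label{T2}
Assume ${\cal ES}$, ${\cal A}_0$, ${\cal R}_1$, ${\cal R}_2$. Then for every
$\vt_0\in\Theta$
$$
\delta_T\Longrightarrow\int_0^1w_t^2\dd t .
$$
Thus the test $\hat\psi_T=\1_{\{\delta_T>c_\varepsilon\}}$, where
$\Pb(\int_0^1w_t^2\dd t>c_\varepsilon)=\varepsilon$, is ADF and
$\Ex\,\hat\psi_T\to\varepsilon$. The same holds for $\tilde\delta_T$ if
$\int|A_\vt|^2\dd F_\vt$ is locally bounded in $\vt$, in particular if
$A_\vt\in{\cal P}$.
\end{theorem}
{\bf Proof.} Take $a,c$ from Lemma~\ref{L2}. For $L>c$ put
$$
\Phi_t(\vt)=\frac1T\int_L^\infty J_t(\vt,\ell_{\vt,x}-\ell_{\vt,L})^2\dd F_\vt(x).
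$$
By \eqref{id}, the part of $\delta_T$ coming from $x>L$ is at most
$$
2V_T(\mle,L)^2\big(1-F_{\mle}(L)\big)+2\Phi_T(\mle).
$$
In view of Theorem~\ref{T1}, it is enough to show that for each $\alpha>0$
\begin{equation}\label{goal}
\lim_{L\to\infty}\limsup_{T\to\infty}\Pb\big(\Phi_T(\mle)>\alpha\big)=0 .
\end{equation}
Fix $K$. The constants below may depend on $K$, but not on $L$ or $T$.

{\it Step 1. Nonrandom parameter.} Let $\Pb_\vt$ be the stationary law with
parameter $\vt$. Doob's inequality and Lemma~\ref{L1} give
$$
\Ex_\vt\sup_{t\le2T}\Phi_t(\vt)\le8\int_L^\infty\big(F_\vt(x)-F_\vt(L)\big)\dd F_\vt(x)
\le Ce^{-2\gamma L}.
$$
For $\vt\in\Gamma_T$ the relative entropy of $\Pb$ with respect to $\Pb_\vt$ on
$[0,2T]$ is
$$
H=\int\ln\frac{f_0}{f_\vt}\dd F_0+T\int\frac{(S_\vt-S_0)^2}{\sigma^2}\dd F_0\le C .
$$
The entropy inequality $\Pb(E)\ln(1/\Pb_\vt(E))\le H+\ln2$ now shows that
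$$
\pi(L):=\limsup_{T\to\infty}\sup_{\vt\in\Gamma_T}
\Pb\Big(\sup_{t\le2T}\Phi_t(\vt)>\alpha\Big)\longrightarrow0
\qquad\mbox{as }L\to\infty .
$$

{\it Step 2. Cycles.} Let $\tau_0$ be the first visit to $a$, and call
$[0,\tau_0]$ cycle $0$. For $j\ge1$, cycle $j$ occupies $[\tau_{j-1},\tau_j]$.
It consists of an {\it ascent}, from $a$ until the next visit to $c$, and a
{\it descent}, until the next visit to $a$. All these pieces of the path are
independent, by the strong Markov property.

The integral of $P(X_s)$ over a cycle has moments of all orders. Indeed, from a
point $y>a$ its mean up to the first visit to $a$ is
$$
2\int_a^y\frac{1}{\sigma(z)^2f_0(z)}\int_z^\infty P\dd F_0\dd z ,
$$
which belongs to ${\cal P}$ by ${\cal A}_0$. Upward passages are symmetric. The
higher moments follow by induction from Kac's formula
$u_k(y)=k\,\Ex_y\int(Pu_{k-1})(X_s)\dd s$, where $u_k(y)$ is the $k$-th moment
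for the process started at $y$ and the integral runs over the passage.

Let $\mu=\Ex(\tau_1-\tau_0)$, and let ${\cal N}_T$ be the set of integers $n$
with $|n-T/\mu|\le K\sqrt T$. By Chebyshev's inequality,
\begin{equation}\label{ren}
\lim_{K\to\infty}\liminf_{T\to\infty}
\Pb\big(\tau_n\le T<\tau_{n+1}\mbox{ for some }n\in{\cal N}_T\big)=1 .
\end{equation}
For $x>L$ the function $\ell_{\vt,x}-\ell_{\vt,L}$ vanishes on $(-\infty,L)$,
so its integral $J_t$ is constant during each ascent. Therefore the event
$$
E_n(\vt)=\Big\{\sup_{t\le\tau_{n+1}}\Phi_t(\vt)>\alpha\Big\}
$$
is determined by cycle $0$ and the descents. Since $\Pb(\tau_{n+1}>2T)\to0$, we
have $\Pb(E_n(\vt))\le\pi(L)+o(1)$, uniformly in $\vt\in\Gamma_T$ and
$n\in{\cal N}_T$.

{\it Step 3. A union bound.} Fix $n\in{\cal N}_T$ and cut $\Gamma_T$ into $N^d$
cells of side $\rho=K/(N\sqrt T)$. For a given cell let $\omega_j$ be the
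largest modulus of the increment of $D_t(\vt_1)-D_t(\vt_2)$ from the beginning
of cycle $j$, over $t$ in this cycle and $\vt_1,\vt_2$ in the cell. We have
$$
{\rm d}D_t(\vt)=g_\vt(X_t)\dd W_t+\frac{g_\vt(S_0-S_\vt)}{\sigma}(X_t)\dd t ,
$$
so \eqref{kol} and Step~2 give $\|\omega_j\|_{4d}\le C\rho$. Let
$\Omega_{\rm e}$ and $\Omega_{\rm o}$ be the sums of $\omega_j$ over the even
and over the odd $j\le n+1$.

Suppose that
\begin{equation}\label{bad}
\mle\in\Gamma_T,\qquad \tau_n\le T<\tau_{n+1},\qquad \Phi_T(\mle)>\alpha .
\end{equation}
By Fatou's lemma $\Phi_T(\cdot)$ is lower semicontinuous. So for all large $N$
the centre $\vt$ of the cell containing $\mle$ satisfies $\Phi_T(\vt)>\alpha$.
Also $|D_T(\vt)|\le\Omega_{\rm e}+\Omega_{\rm o}$ by \eqref{score}. Hence the
event
\begin{equation}\label{cell}
E_n(\vt)\cap\big\{\tau_n\le T<\tau_{n+1},\ |D_T(\vt)|\le2\Omega\big\}
\end{equation}
occurs for this cell, with $\Omega=\Omega_{\rm e}$ or $\Omega=\Omega_{\rm o}$.

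We bound the probability of \eqref{cell} for a fixed cell. Consider the ascents
of those cycles among $1,\dots,n$ whose parity is opposite to that of $\Omega$,
and condition on all the other pieces of the path. This fixes $E_n(\vt)$,
$\Omega$ and cycle $n+1$, whose length we call $\Delta$. At least
$\lfloor n/2\rfloor$ ascents remain free, so by Lemma~\ref{L2} the vector
$(\tau_n,D_{\tau_n}(\vt))$ has conditional density at most $Cn^{-(d+1)/2}$. The
second event in \eqref{cell} confines $\tau_n$ to an interval of length
$\Delta$. For each value of $\tau_n$ it confines $D_{\tau_n}(\vt)$ to a ball of
radius $2\Omega$. By H\"older's inequality, with $\|\Delta\|_4\le C$ and
$\|\Omega\|_{4d}\le Cn\rho$, the probability of \eqref{cell} is at most
$$
Cn^{-(d+1)/2}\,\Ex\big[\Delta\,\Omega^d\,\1_{E_n(\vt)}\big]
\le Cn^{-(d+1)/2}(n\rho)^d\,\Pb(E_n(\vt))^{1/2}
\le\frac{C\sqrt{\pi(L)+o(1)}}{N^d\sqrt T}.
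$$
Sum over the $N^d$ cells and the two parities, and let $N\to\infty$. By Fatou's
lemma, \eqref{bad} has probability at most $CT^{-1/2}\sqrt{\pi(L)+o(1)}$. The
sum over $n\in{\cal N}_T$ is at most $C\sqrt{\pi(L)+o(1)}$. Now let
$T\to\infty$, then $L\to\infty$, and finally $K\to\infty$. With \eqref{tight}
and \eqref{ren} this proves \eqref{goal}. The limit law of $\delta_T$ is
continuous, so $\Ex\,\hat\psi_T\to\varepsilon$.

{\it Step 4. The boundary term.} The variables $X_0,X_T$ have the fixed law
$F_0$, and for $y$ in a bounded set $|R(\vt,x,y)|\le C(1+|A_\vt(x)|)$. If
$\int|A_\vt|^2\dd F_\vt$ is locally bounded, the $L^2(F_{\mle})$ norm of the
last term of \eqref{V} is therefore of order $T^{-1/2}$ in probability. Hence
$\tilde\delta_T$ has the same limit as $\delta_T$. \hfill$\Box$

\medskip
{\bf Example.} {\it Both corrections are necessary.} Let $\sigma=1$,
$\Theta=(-1,1)$ and
$$
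S_\vt(y)=-y+\vt e^{-y^2}.
$$
All four conditions hold. As $x\to\infty$ we have $f_\vt(x)\asymp e^{-x^2}$ and
$\NN_\vt(x)\asymp x^{-1}e^{-3x^2}$, so $A_\vt(x)\asymp e^{x^2}$. Thus $A_\vt$
has no polynomial majorant and is not even in $L^2(F_\vt)$. For $x>X_0\vee X_T$
the boundary term equals
$$
\frac{A_\vt(x)}{\sqrt T}\int_{X_0}^{X_T}e^{-y^2}\dd y
$$
plus a quantity independent of $x$, and $X_0\ne X_T$ a.s. Hence
$\tilde\delta_T=\infty$ whenever $\mle\in\Theta$ and $\delta_T<\infty$. By
Theorem~\ref{T2}, the test without the boundary term rejects the true
hypothesis with probability tending to one.

As for the misprint, take $S_\vt(y)=\vt-y$. In the variable $t=F_0(x)$ the
limit of $\xi_T(\mle,\cdot)$ is a Brownian bridge $U$. With $\NN(x)^{-1}$ in
place of $\NN(v)^{-1}$ it is transformed into $U(t)+(1-t)^{-1}\int_0^tU(s)\dd s$.
The variance of this process is unbounded, so it is not a Wiener process.

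\section{Discussion}

The proof of Theorem~\ref{T1} uses only two properties of the MLE, the
likelihood equation and $\sqrt T$-consistency. It needs neither the linear
expansion of the MLE nor its joint limit with $\xi_T$. The limit theory of the
local time estimator, which motivates the test in \cite{KK}, is not needed
either.

The statement that \cite{KK} obtains from the Fredholm equation also follows at
once from Lemma~\ref{L1}. Let $\int_0^1hh^*\dd s$ be the unit matrix, let
$\NN(t)=\int_t^1hh^*\dd s$ be invertible for $t<1$, and put
$U(t)=w_t-\int_0^th^*\dd s\int_0^1h\dd w$. Apply the lemma on $[0,1]$ with
Lebesgue measure and $g=h$. Since $\int_0^1h\dd U=0$ and $\ell_t\perp h$,
$$
U(t)+\int_0^th(s)^*\NN(s)^{-1}\int_0^sh(v)\dd U(v)\dd s=\int_0^1\ell_t\dd w ,
$$
and the right side is a centred Gaussian process with covariance $t\wedge t'$.

Lemma~\ref{L2} and Steps 1--3 of Theorem~\ref{T2} serve only for models such as
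the first one in the Example, where the polynomial bounds invoked in \cite{KK}
fail. The singularity of Khmaladze's transformation at the right end point is a
known difficulty. In regression it is handled in \cite{KhK09} under conditions
on the tail of the score function. Here the regenerative structure of the
diffusion makes such conditions unnecessary. The covering in Step~3 is the
usual upper bound of Kac--Rice type. The idea of studying an estimator through
the density of the score at zero is found in Skovgaard \cite{Sk}.

\end{document}
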